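# A sharp dimension threshold for optimal model averaging in heteroscedastic quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weights chosen by quantile loss target a squared error that is weighted by the conditional density of the response. This paper determines when model averaging can be asymptotically optimal for the unweighted error under heteroscedasticity of unknown form. We consider a linear conditional quantile in $p$ covariates, without sparsity, under moment, Lipschitz and eigenvalue conditions. There are $S=n^{o(1)}$ candidates, fitted on a separate sample, and their best average has loss of order $\ell_n\in[n^{-1+c},n^{-c}]$. Nonignorable nonresponse is allowed if the response probability is estimated with relative error $o(\ell_n^{1/2})$. We prove that uniformly optimal weights exist if and only if $p\le n^{1+o(1)}$, and construct them by a $C_p$-type criterion. For isotropic covariates with $p\ge n^{1+c}$ and $S(p/n)^{k-1}\ll n\ell_n\ll(p/n)^k$, the smallest attainable ratio to the oracle loss is exactly $\coth^2(k\theta)$ for averaging and $\coth^2(k\theta/2)$ for selection. Here $\theta$ is an explicit function of the condition number of the quantile Jacobian. The lower bounds require the constant in the regularity conditions to be large enough. They hold with complete data, a known covariate distribution and densities bounded away from zero, so the obstruction is heteroscedasticity alone.

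## 1 Introduction

Quantile regression (Koenker 2005) is most informative when covariates change the spread of the response as well as its location. With many covariates, it is common to fit several submodels and average them. The usual justification is asymptotic optimality: the loss of the chosen average, divided by that of the best average, tends to one. For least squares, Hansen (2007) established this property for a Mallows criterion, and Hansen and Racine (2012) obtained it under heteroscedasticity.

For conditional quantiles, Shan and Yang (2009) studied adaptive combination, Lu and Su (2015) introduced jackknife model averaging, and Wang et al. (2023) extended it to high dimension. Xiong, Deng and Wang (2025) further allowed nonignorable nonresponse. These results measure performance by quantile loss. However, excess quantile loss behaves like a squared error weighted by the conditional density (Angrist et al. 2006), so it discounts mistakes made where the response is most dispersed. In their conclusion, Xiong et al. point out this weighting. They also leave open the heteroscedastic extension of the $C_p$-type criterion that Lu and Su derived for homoscedastic errors.

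The objective of this paper is to decide whether any criterion can remove the weighting. We work with a linear conditional quantile function (CQF), $n^{o(1)}$ separately fitted candidates and a polynomially decreasing oracle loss, under conditions (A1)–(A5) below. There are three conclusions.

1. If $p\le n^{1+o(1)}$, an explicit criterion is asymptotically optimal for the unweighted squared error. It needs no sparsity and no model for the heteroscedasticity.
2. If $p\ge n^{1+c}$ for some $c>0$, no rule is uniformly optimal. This remains true when the covariate distribution is known and the density at the quantile varies by an arbitrarily small percentage.
3. In the second case, for isotropic covariates and a large enough regularity constant, we find the best attainable loss ratio exactly, away from its jump points. It is a step function of $\log(n\ell_n)/\log(p/n)$.

The criterion uses a polynomial approximation to a matrix inverse and estimates the matrix powers from independent observations. This idea is taken from Kong and Valiant (2018) and is related to the higher-order influence functions of Robins et al. (2008). Sankaranarayanan et al. (2025) applied Chebyshev expansions to a single least squares coefficient; see also Lu (2026) on linear functionals when $p/n$ is constant. Optimal leading constants were studied in density estimation by Bousquet et al. (2019).

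The closest lower bound is that of Kong and Valiant, for the noise variance of a Gaussian linear model. Its source is an unknown design covariance. When the covariance is known, individual coefficients of linear and generalized linear models with Gaussian design are root-$n$ estimable in proportional dimension (Chen et al. 2024). In our lower bounds the entire design distribution is known, and the unknown matrix enters only through a non-Gaussian error law. The main technical contribution is an information bound for such models (Lemma 2), proved by a leave-one-out argument in the spirit of the cavity method (Talagrand 2011). We combine it with tridiagonal examples of the kind used in optimization (Nemirovski and Yudin 1983) and with moment matching in hidden directions (Diakonikolas et al. 2017).

Section 2 describes the model, Section 3 proposes the criterion, and Section 4 states the results. All proofs are in the Appendix.

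## 2 Model and regularity conditions

### 2.1 Model specification

Let $(x_i,y_i,r_i)$, $i=1,\dots,n$, be independent copies of $(x,y,r)$. The covariate $x\in\mathbb R^p$ is always observed, and $y$ is observed only when $r=1$. For a fixed $\tau\in(0,1)$, assume
$$
y=\beta^\top x+\varepsilon,\qquad \Pr(\varepsilon\le0\mid x)=\tau. \tag{2.1}
$$
Let $f(\cdot\mid x)$ be the conditional density of $\varepsilon$, and put
$$
\Sigma=E(xx^\top),\qquad H=E\{f(0\mid x)xx^\top\},\qquad \pi(x,y)=\Pr(r=1\mid x,y).
$$

We are given candidates $b_1,\dots,b_S\in\mathbb R^p$ and an estimate $\hat\pi>0$ of $\pi$. They come from a separate sample and are treated as fixed. A typical $b_m$ is a fitted submodel padded with zeros. Write $W=r/\hat\pi(x,y)$. For $w$ in the simplex $\mathcal H\subset\mathbb R^S$, define
$$
b(w)=\sum_{m=1}^Sw_mb_m,\qquad L(w)=E\{b(w)^\top x-\beta^\top x\}^2,\qquad L^*=\min_{w\in\mathcal H}L(w).
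$$

### 2.2 Conditions

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. Fix constants $B$, $c>0$ and $0<\underline\lambda<\bar\lambda$, and sequences $\ell_n$ and $\delta_n$.

- **(A1)** $E(v^\top x)^8\le B$ for every unit vector $v$.
- **(A2)** $f(u\mid x)\le B$ and $|f(u\mid x)-f(0\mid x)|\le B|u|$ for all $u$ and $x$.
- **(A3)** The eigenvalues of $H$ lie in the known interval $[\underline\lambda,\bar\lambda]$.
- **(A4)** $EW^4\le B$ and $E(\pi/\hat\pi-1)^2\le\delta_n^2$.
- **(A5)** $n^{-1+c}\le\ell_n\le n^{-c}$, $\ 2\le S=n^{o(1)}$, and $\delta_n^2=o(\ell_n)$.

Condition (A2) imposes no smoothness in $x$. Conditions (A1)–(A3) keep the eigenvalues of $\Sigma$ bounded away from zero and infinity. Condition (A4) covers complete data, with $\delta_n=0$. It also covers nonignorable mechanisms of any form, provided they can be estimated accurately enough. For example, $\delta_n=O(n^{-1/2})$ is sufficient for (A5).

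By (A1)–(A2), the quantile score satisfies
$$
g(b)=E[x\{\tau-I(y\le b^\top x)\}]=-H(b-\beta)+O(\|b-\beta\|^2). \tag{2.2}
$$
With $\rho_\tau(u)=u\{\tau-I(u\le0)\}$, integration gives
$$
E\{\rho_\tau(y-b^\top x)-\rho_\tau(\varepsilon)\}=\tfrac12(b-\beta)^\top H(b-\beta)+O(\|b-\beta\|^3). \tag{2.3}
$$
Thus quantile loss measures distance through $H$, whereas $L$ measures it through $\Sigma$. The two matrices are proportional under homoscedasticity, but not in general.

## 3 Weight choice criterion

By (2.2), the Newton step $b+H^{-1}g(b)$ is close to $\beta$. When $p>n$, the sample version of $H$ is singular. We therefore replace $H^{-1}$ by a polynomial in $H$.

Let $\kappa=\bar\lambda/\underline\lambda$, let $T_k$ be the Chebyshev polynomial of degree $k\ge1$, and define
$$
\theta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \eta_k=\frac1{\cosh(k\theta)},\qquad P_k(\lambda)=\eta_kT_k\Big(\frac{\bar\lambda+\underline\lambda-2\lambda}{\bar\lambda-\underline\lambda}\Big).
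$$
Then $P_k(0)=1$ and $|P_k|\le\eta_k$ on $[\underline\lambda,\bar\lambda]$. Denote the roots of $P_k$ by $\lambda_1,\dots,\lambda_k$.

Let $\mathcal K$ be the convex hull of the candidates and $R$ a number of rounds. Divide the sample into thirds, and divide the second third into $kR$ folds of size $N=\lfloor n/(3kR)\rfloor$.

**Step 1.** On the first third, let $b^{(0)}$ minimize the average of $W_i\rho_\tau(y_i-b^\top x_i)$ over $b\in\mathcal K$.

**Step 2.** For $l=1,\dots,R$, put $b=b^{(l-1)}$ and take $k$ unused folds $I_1,\dots,I_k$. Compute
$$
\hat g=\frac1N\sum_{i\in I_1}W_ix_i\{\tau-I(y_i\le b^\top x_i)\},\qquad
\hat H_j=\frac R{2N}\sum_{i\in I_j}W_iI(|y_i-b^\top x_i|\le R^{-1})x_ix_i^\top,
$$
$$
d_1=\hat g/\lambda_1,\qquad d_j=d_{j-1}+(\hat g-\hat H_jd_{j-1})/\lambda_j\quad(2\le j\le k).
$$
Set $\tilde\beta=b+d_k$, and let $b^{(l)}$ be the Euclidean projection of $\tilde\beta$ on $\mathcal K$.

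**Step 3.** With $\tilde\beta$ from the last round, let $\hat w$ minimize over $\mathcal H$
$$
\mathcal C(w)=\{b(w)-\tilde\beta\}^\top\hat\Sigma\{b(w)-\tilde\beta\}, \tag{3.1}
$$
where $\hat\Sigma$ is the average of $x_ix_i^\top$ over the last third.

The vector $\tilde\beta$ need not be consistent. It has small bias, and small variance in the few directions spanned by the candidates. Hence (3.1) plays the role of $C_p$: it is nearly unbiased for $L(w)$, up to a term free of $w$. The computation consists of one linear program and $R+1$ quadratic programs in $S$ weights.

## 4 Asymptotic behaviors

We begin with an oracle inequality. Put
$$
\nu_j^2=\frac{SR^{3j}}n\Big(1+\frac pn\Big)^{j-1}+R^2\delta_n^2,\qquad \epsilon=\min_{b\in\mathcal K}\|b-\beta\|.
$$

**Theorem 1 (Oracle inequality).** *Consider any sequence of problems satisfying (A1)–(A4). Fix $k$ and let $R\to\infty$.*

*(i) If $\epsilon+\nu_k\to0$, then*
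$$
\|b^{(R)}-\beta\|\le\{\coth(k\theta)+o_p(1)\}\epsilon+O_p(\nu_k).
$$
*This also holds when $\mathcal K$ is the affine hull of the candidates.*

*(ii) If $\epsilon+\nu_{k+1}+S^2/n\to0$, then for a constant $C_0$ free of $k$,*
$$
\sqrt{L(\hat w)}\le\{1+C_0\eta_k+o_p(1)\}\sqrt{L^*}+O_p(\nu_{k+1}).
$$

Each additional degree reduces the bias geometrically and multiplies the variance by roughly $1+p/n$. The next two theorems show that this trade-off cannot be avoided.

An *instance* consists of a distribution, the candidates and $\hat\pi$. Let $\mathcal F_n$ be the set of instances satisfying (A1)–(A4) and $\ell_n\le L^*\le2\ell_n$. Call an instance *simple* if

- $\pi=\hat\pi\equiv1$;
- the covariates are independent, the first being a fair random sign and the rest standard normal;
- $f(\cdot\mid x)\ge1/B$ on its support, which is an interval.

A *rule* is any choice of $\hat w\in\mathcal H$ based on the observed data, the candidates and $\hat\pi$. It *attains the factor* $C$ on a class if, for every $C'>C$, $\Pr\{L(\hat w)>C'L^*\}\to0$ uniformly over that class. Uniform asymptotic optimality means attaining the factor one.

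**Theorem 2 (Dimension threshold).** *Assume (A5) and $B\ge B_0(\tau,\underline\lambda,\bar\lambda)$. A rule attaining the factor one on $\mathcal F_n$ exists if and only if*
$$
\limsup_{n\to\infty}\frac{\log p}{\log n}\le1. \tag{4.1}
$$
*Under (4.1), criterion (3.1) gives such a rule when $k$ and $R$ diverge slowly enough. If (4.1) fails, no rule attains the factor one even on the simple instances in $\mathcal F_n$ with $\underline\lambda\le f(0\mid x)\le\bar\lambda$ for all $x$.*

The positive part does not require $\Sigma$ to be known. It includes dimensions such as $p=5n$, used in the simulations of Xiong et al. (2025). The negative part holds for every $\kappa>1$. When optimality fails, its cost can be computed exactly.

**Theorem 3 (Exact factors).** *Assume (A5), $p\ge n^{1+c}$ and, for a fixed integer $k\ge1$,*
$$
S(p/n)^{k-1}=o(n\ell_n),\qquad n\ell_n=o\{(p/n)^k\}. \tag{4.2}
$$
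*Let $B\ge B_1(\tau,\underline\lambda,\bar\lambda,k,c)$, and consider the instances in $\mathcal F_n$ with $\Sigma=I$.*

*(i) The smallest attainable factor is $\coth^2(k\theta)$. It is attained by $b^{(R)}$ when $R$ diverges slowly enough.*

*(ii) For model selection, where $\mathcal H$ is replaced by its vertices both in the rule and in the definition of $L^*$, the smallest attainable factor is $\coth^2(k\theta/2)$.*

*Both lower bounds hold already on simple instances.*

If $p=n^{1+a}$, $\ell_n=n^{-1+b}$ and $b/a$ is not an integer, then $k=\lceil b/a\rceil$. For $\kappa=9$ the factors are as follows.

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Averaging | 2.78 | 1.28 | 1.06 | 1.02 |
| Selection | 9.00 | 2.78 | 1.65 | 1.28 |

Selection needs degree $2k$ to achieve the factor that averaging achieves at degree $k$.

**Remark 1.** The first factor for averaging is the Kantorovich constant $\coth^2\theta=(1+\kappa)^2/(4\kappa)$. For large $B$, there are instances with $p=2$ on which the infeasible minimizer of the quantile risk has this limiting loss ratio; see Appendix C. Thus minimizing quantile risk is insufficient even in fixed dimension.

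**Remark 2.** Mean regression has no corresponding threshold on complete data with $\Sigma=I$. There, $\|b(w)\|^2-2b(w)^\top n^{-1}\sum_ix_iy_i$ is unbiased for $L(w)-\|\beta\|^2$ in every dimension, whatever the heteroscedasticity.

The impossibility is not caused by fitting the candidates separately.

**Corollary 1.** *Let $p\ge n^{1+c}$ and $B\ge B_0$. Take as candidates the null model and the quantile regression of $y$ on the first covariate, fitted to all $n$ observations. There is a constant $C>1$ with the following property. For every rule using these observations, some simple distribution satisfying (A1)–(A3) has*
$$
\Pr\{L(\hat w)\ge CL^*\}\ge1/2-o(1).
$$

In particular, no penalty or cross-validation scheme restores uniform optimality in this range.

The lower bounds come from a chain of $k$ hidden directions. Heteroscedasticity links the first covariate to the first direction, and each direction to the next. The quantile score points along the last direction. The best weights depend on a sign that can be learned only by following the entire chain, and each link multiplies the available information by $n/p$.

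## Conclusion

For linear conditional quantiles under (A1)–(A5), the density weighting in quantile model averaging can be removed uniformly exactly when $p\le n^{1+o(1)}$. Beyond this threshold, Theorem 3 gives the unavoidable loss for isotropic covariates.

The positive results use sample splitting, known eigenvalue bounds and an accurate estimate of the response mechanism, whose identification we do not address. We have not treated a nonvanishing oracle loss or the boundary cases $n\ell_n\asymp(p/n)^k$. The exact factors refer to the eigenvalue condition (A3). Under pointwise bounds $\underline\lambda\le f(0\mid x)\le\bar\lambda$ we determine the threshold, but not the factors beyond it.

## Appendix A. Proofs of the upper bounds

Here $C$ may depend on $\tau,B,\underline\lambda,\bar\lambda$ and $k$.

**Lemma 1.** *Consider one round of Step 2, conditionally on its starting point $b$. If $\Delta=b-\beta$ satisfies $\|\Delta\|\le1$, and $R\delta_n\le1$, then*
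$$
\|E\tilde\beta-\beta\|\le\{\eta_k+C(R^{-1}+R\delta_n+\|\Delta\|)\}\|\Delta\|+C\delta_n,
$$
$$
\sup_{\|v\|=1}\operatorname{Var}(v^\top\tilde\beta)\le CR^{3k-2}(1+p/n)^{k-1}/n.
$$

*Proof.* Write $\bar g=E\hat g$ and $\bar H=E\hat H_j$. Since $E(W\mid x,y)=\pi/\hat\pi$, conditions (A1), (A2) and (A4) give
$$
\|\bar g+H\Delta\|\le C(\|\Delta\|^2+\delta_n),\qquad \|\bar H-H\|\le C(R^{-1}+\|\Delta\|+R\delta_n).
$$
The matrix $\hat H_j$ is independent of $d_{j-1}$. Hence $Ed_k=q(\bar H)\bar g$, where the polynomial $q$ satisfies
$$
1-\lambda q(\lambda)=\prod_{j=1}^k(1-\lambda/\lambda_j)=P_k(\lambda).
$$
The bias bound follows because $\|\Delta-q(H)H\Delta\|=\|P_k(H)\Delta\|\le\eta_k\|\Delta\|$.

For a unit vector $v$ and a fixed vector $d$, Hölder's inequality gives
$$
\operatorname{Var}(v^\top\hat g)\le C/N,\qquad E\{v^\top(\hat H_j-\bar H)d\}^2\le CR^2\|d\|^2/N.
$$
Let $V_j=\sup_{\|v\|=1}\operatorname{Var}(v^\top d_j)$, so that $E\|d_j\|^2\le C+pV_j$. The identity
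$$
d_j=(I-\bar H/\lambda_j)d_{j-1}+\hat g/\lambda_j-(\hat H_j-\bar H)d_{j-1}/\lambda_j
$$
yields $V_j\le CV_{j-1}+CR^2(1+pV_{j-1})/N$. Since $V_1\le C/N$, we obtain $V_k\le CN^{-1}\{R^2(1+p/N)\}^{k-1}$. Finally, $N\asymp n/R$. ∎

**Proof of Theorem 1.** Let $\Pi$ be the orthogonal projection on the span of the differences $b_m-b_1$. Its rank is less than $S$. Let $b^*$ be the point of $\mathcal K$ nearest to $\beta$, and put $e_l=\|b^{(l)}-\beta\|$.

*The initial estimate.* Let $\hat Q(b)$ be the objective in Step 1 minus its value at $b^*$. Put $t=A(\epsilon+\nu_k)$ for a large constant $A$. For $b\in\mathcal K$ with $\|b-b^*\|=t$, (2.3) and (A4) give, for large $n$,
$$
E\hat Q(b)\ge\underline\lambda(t-\epsilon)^2/4-\bar\lambda\epsilon^2-C\delta_nt\ge\underline\lambda t^2/8.
$$
The function $\rho_\tau$ is 1-Lipschitz and $E\|W\Pi x\|^2\le CS$. Symmetrization and the contraction inequality therefore bound the expected supremum of $|\hat Q-E\hat Q|$ on this set by $Ct\sqrt{S/n}\le Ct^2/A$. With probability at least $1-C/A$, $\hat Q$ is positive on the whole set. Convexity gives $e_0=O_p(\epsilon+\nu_k)$.

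*Part (i).* The projection in round $l$ satisfies $(b^{(l)}-\tilde\beta)^\top(b^{(l)}-b^*)\le0$. Hence
$$
e_l^2+\|b^{(l)}-b^*\|^2-\epsilon^2=2(b^{(l)}-\beta)^\top(b^{(l)}-b^*)\le2\|\Pi(\tilde\beta-\beta)\|\,\|b^{(l)}-b^*\|,
$$
and so $e_l^2\le\epsilon^2+\|\Pi(\tilde\beta-\beta)\|^2$.

If $e_{l-1}\le1$, Lemma 1 and Markov's inequality show that $\|\Pi(\tilde\beta-E\tilde\beta)\|>\nu_k$ has conditional probability at most $C/R^2$. The union of these events over all rounds has probability $o(1)$.

Fix $\eta\in(\eta_k,1)$. Outside that union, for large $n$ and whenever $e_{l-1}$ is below a small constant,
$$
e_l\le(\epsilon^2+\eta^2e_{l-1}^2)^{1/2}+C\nu_k.
$$
The map $e\mapsto(\epsilon^2+\eta^2e^2)^{1/2}$ is increasing and $\eta$-Lipschitz on $[0,\infty)$, with fixed point $\epsilon/\sqrt{1-\eta^2}$. By induction,
$$
e_l\le\frac{\epsilon}{\sqrt{1-\eta^2}}+\eta^le_0+\frac{C\nu_k}{1-\eta}. \tag{A.1}
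$$
The right side is $o_p(1)$ uniformly in $l$, which justifies continuing the induction. Part (i) follows since $R\to\infty$, $\eta>\eta_k$ is arbitrary, and $(1-\eta_k^2)^{-1/2}=\coth(k\theta)$.

*Part (ii).* Let $b^\dagger$ be the average with loss $L^*$, and put $v=b(\hat w)-b^\dagger$. The first-order conditions for $\hat w$ and $b^\dagger$ give $v^\top\hat\Sigma v\le v^\top\hat\Sigma(\tilde\beta-b^\dagger)$ and $v^\top\Sigma(\beta-b^\dagger)\le0$. Also $E\|\Pi(\hat\Sigma-\Sigma)\Pi\|^2\le CS^2/n\to0$. Thus, with probability tending to one,
$$
\|v\|\le C'\big\{\|\Pi\Sigma(\tilde\beta-\beta)\|+\|\Pi(\hat\Sigma-\Sigma)(\tilde\beta-b^\dagger)\|\big\},
$$
where $C'$ is free of $k$.

By Lemma 1 and (A.1) with $l=R-1$, the first norm is at most $\|\Sigma\|\{\eta_k\coth\theta+o_p(1)\}\epsilon+O_p(\nu_k)$. Given $\tilde\beta$, the second has mean square at most $CS\|\tilde\beta-b^\dagger\|^2/n$. This is $O_p(\nu_{k+1}^2)$, because Lemma 1 gives
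$$
\|\tilde\beta-b^\dagger\|^2=O_p\{1+R^{3k-2}(1+p/n)^k\}.
$$
Finally, $\epsilon^2\le BL^*/\underline\lambda$ and $\sqrt{L(\hat w)}\le\sqrt{L^*}+\|\Sigma\|^{1/2}\|v\|$. ∎

**Attainability in Theorems 2 and 3.** Theorem 1 holds along every sequence of instances, so its conclusions are uniform.

Under (4.1), take $R\to\infty$ with $R\le\log n$ and $R^2\delta_n^2=o(\ell_n)$. Then $\nu_{k+1}^2=o(\ell_n)$ for every fixed $k$, and (3.1) attains the factor $(1+C_0\eta_k)^2$. Since $\eta_k\to0$, a diagonal choice $k=k_n\to\infty$ attains the factor one.

Under (4.2), take $R\to\infty$ so slowly that $\nu_k^2=o(\ell_n)$. When $\Sigma=I$ we have $\epsilon^2=L^*$, so Theorem 1(i) gives the factor $\coth^2(k\theta)$.

For selection, run Steps 1–2 on the affine hull and choose the candidate nearest to $b^{(R)}$. Put $\sigma=1/\sinh(k\theta)$. Theorem 1(i) and Pythagoras' theorem give $\|b^{(R)}-b^*\|\le\sigma\epsilon+o_p(\sqrt{\ell_n})$. If the best candidate is at distance $t$ from $b^*$, its loss is $t^2+\epsilon^2$. By the triangle inequality, the selected candidate has loss at most
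$$
(t+2\sigma\epsilon)^2+\epsilon^2+o_p(\ell_n)\le\big(\sigma+\sqrt{1+\sigma^2}\big)^2(t^2+\epsilon^2)+o_p(\ell_n).
$$
Here $\sigma+\sqrt{1+\sigma^2}=\coth(k\theta/2)$ is the norm of the linear map $(t,\epsilon)\mapsto(t+2\sigma\epsilon,\epsilon)$. ∎

## Appendix B. An information bound for a hidden chain

Fix $k$ and a finite set $\Omega$. Let $u_1,\dots,u_k$ be independent and uniform on the unit sphere of $\mathbb R^d$. Given these vectors, we observe $n$ independent copies of $(X,\omega)$. Here $X=(X_1,\dots,X_k)$ has independent $N(0,I_d)$ blocks, and $\omega\in\Omega$ has conditional probabilities
$$
G_s(\omega,z)=A_0(\omega,z)+stA_1(\omega,z),\qquad z_j=u_j^\top X_j,
$$
with $s=\pm1$ and $0<t\le1$. Let $\mathbb P_s$ be the law of the sample after integrating out $u=(u_1,\dots,u_k)$.

For multi-indices $\gamma\in\mathbb N_0^k$, define the Hermite polynomials by
$$
e^{\xi^\top z-\|\xi\|^2/2}=\sum_\gamma\mathrm{He}_\gamma(z)\xi^\gamma/\gamma!.
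$$
Write $\hat\Phi(\gamma)=E\{\Phi(z)\mathrm{He}_\gamma(z)\}$ for $z\sim N(0,I_k)$, and let $\iota_j$ be the $j$th unit vector.

For a pair $(\gamma,a)$ with $a\in\{0,1\}$, call the index $j$ *closed* if
$$
\gamma_j=0\quad\text{and}\quad\gamma_{j+1}+\dots+\gamma_k+a\ \text{ is odd}.
$$
Call the pair *local* if none of the indices $1,\dots,k$ is closed.

**Lemma 2.** *Let $d\ge n^{1+c_1}$ with $c_1>0$, and fix $K$ and an integer $D\ge4/c_1$. Suppose that, for every $\omega$,*

*(a) $G_s$ is continuously differentiable in $z$, $G_s\ge1/K$, and $(1+|z_j|)|\partial_jG_s|\le K$ for all $j$;*

*(b) for $|\gamma|\le D+1$, the coefficient $\hat A_a(\omega,\gamma)$ is $O(1)$, and is $O(n^{-1})$ unless $(\gamma,a)$ is local.*

*Then*
$$
\mathrm{KL}(\mathbb P_+\,\|\,\mathbb P_-)=O\{nt^2(n/d)^k+n^{-1}\}.
$$

*Proof.* Put $\zeta=n/d$. Let $\langle\cdot\rangle_s$ denote the posterior mean over $u$, computed under sign $s$ from $m\le n$ observations. All expectations over these observations are under $\mathbb P_+$. Write $u^\alpha=\bigotimes_ju_j^{\otimes\alpha_j}$. Tensors carry the Euclidean norm of their entries, and we ignore fixed permutations of their factors. Define
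$$
M(\alpha,a)=\max_{0\le m\le n}E\big\|\langle u^\alpha\rangle_+-(-1)^a\langle u^\alpha\rangle_-\big\|^2\le4,
$$
$$
\Gamma=\max_{0\le m\le n}E\sum_{\omega}E_X\big\{\langle G_+(\omega,z)\rangle_+-\langle G_-(\omega,z)\rangle_-\big\}^2,
$$
where $E_X$ integrates over a new Gaussian $X$. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ give $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le Kn\Gamma$. It therefore suffices to prove that $\Gamma\lesssim t^2\zeta^k+n^{-2}$.

*Step 1: Hermite expansion.* For two configurations $u,u'$, put $q_j=u_j^\top u_j'$. Then
$$
E_X\{\mathrm{He}_\gamma(z)\mathrm{He}_{\gamma'}(z')\}=I(\gamma=\gamma')\,\gamma!\prod_jq_j^{\gamma_j}.
$$
Expanding the squares with independent posterior draws shows that, for bounded $\Phi_\pm$ and $\sigma=\pm1$,
$$
E_X\big\|\langle u^\alpha\Phi_+\rangle_+-\sigma\langle u^\alpha\Phi_-\rangle_-\big\|^2
=\sum_\gamma\frac1{\gamma!}\big\|\hat\Phi_+(\gamma)\langle u^{\alpha+\gamma}\rangle_+-\sigma\hat\Phi_-(\gamma)\langle u^{\alpha+\gamma}\rangle_-\big\|^2. \tag{B.1}
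$$

By (a), each posterior has density at most $K^n$ with respect to the prior, for every sample. Two independent draws from it therefore satisfy
$$
\Pr\Big(\max_j|q_j|>v\Big)\le2kK^{2n}e^{-dv^2/2}.
$$
Take $v$ to be a large multiple of $\sqrt\zeta$. For $|\gamma|\ge D$ we obtain
$$
\|\langle u^{\alpha+\gamma}\rangle_s\|^2\le\big\langle\max_j|q_j|^D\big\rangle_s\lesssim\zeta^{D/2}+e^{-n}\lesssim n^{-2}.
$$
By Parseval's identity, the terms with $|\gamma|\ge D$ contribute $O(n^{-2})$ to (B.1).

If $\hat\Phi_s(\gamma)=\phi_0+st\phi_1$ and $\sigma=(-1)^a$, the term indexed by $\gamma$ has expectation at most
$$
2\phi_0^2M(\alpha+\gamma,a)+2t^2\phi_1^2M(\alpha+\gamma,a+1), \tag{B.2}
$$
where the second argument of $M$ is taken modulo two. Using $\Phi_s=G_s(\omega,\cdot)$, $\alpha=0$, $a=0$ and (b), we find
$$
\Gamma\lesssim\sum_{(\gamma,a')\text{ local},\ |\gamma|<D}t^{2a'}M(\gamma,a')+n^{-2}. \tag{B.3}
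$$

*Step 2: a recursion.* Suppose $\alpha_j\ge1$ and put $\alpha'=\alpha-\iota_j$. Integration by parts on the sphere states that
$$
(d-1)\int u_jF=\int(I-u_ju_j^\top)\nabla_{u_j}F.
$$
Apply it to the entries of $F=u^{\alpha'}\prod_{i\le m}G_s(\omega_i,z_i)$. With $\psi_i=\partial_j\log G_s(\omega_i,z_i)$, this gives
$$
(d+\alpha_j-2)\langle u^\alpha\rangle_s
=\langle\nabla_{u_j}u^{\alpha'}\rangle_s+\sum_{i\le m}X_{ij}\otimes\langle\psi_iu^{\alpha'}\rangle_s-\sum_{i\le m}\langle z_{ij}\psi_iu^\alpha\rangle_s. \tag{B.4}
$$
Subtract $\sigma=(-1)^a$ times the equation for $s=-1$ from the equation for $s=1$. We bound the contributions of the three terms to $M(\alpha,a)$.

First, $\nabla_{u_j}u^{\alpha'}$ is a sum of $\alpha_j-1$ permuted copies of $I_d\otimes u^{\alpha-2\iota_j}$. It contributes at most a constant times $d^{-1}M(\alpha-2\iota_j,a)$, and nothing if $\alpha_j=1$.

The second term has the form $\sum_iX_{ij}\otimes Y_i$ with bounded $Y_i$. The Gaussian matrix $(X_{1j},\dots,X_{mj})$ has squared operator norm at most $9d$, except with probability $e^{-d/2}$. This term therefore contributes at most a constant times $\zeta\max_iE\|Y_i\|^2+n^{-2}$.

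The third term has the form $\sum_iY_i'$. By the Cauchy–Schwarz inequality it contributes at most a constant times $\zeta^2\max_iE\|Y_i'\|^2$.

To bound $Y_i$, remove observation $i$ from both posteriors and mark this by a superscript. Bayes' formula gives $Y_i=U_+/p_+-\sigma U_-/p_-$, where
$$
U_s=\langle u^{\alpha'}\partial_jG_s(\omega_i,z_i)\rangle_s^{(-i)},\qquad p_s=\langle G_s(\omega_i,z_i)\rangle_s^{(-i)}.
$$
By (a), $\|Y_i\|\le K\|U_+-\sigma U_-\|+K^3|p_+-p_-|$.

The covariate of observation $i$ is standard Gaussian and independent of the other observations. A nonnegative function of $\omega_i$ is at most its sum over $\Omega$. Hence $E|p_+-p_-|^2\le\Gamma$, and $E\|U_+-\sigma U_-\|^2$ is bounded through (B.1), with $\alpha'$ in place of $\alpha$ and $\Phi_s=\partial_jG_s$. The same argument treats $Y_i'$, with $\alpha$ and $\Phi_s=z_j\partial_jG_s$. By Gaussian integration by parts, the Hermite coefficients of these two functions are, respectively,
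$$
\hat G_s(\gamma+\iota_j)\qquad\text{and}\qquad\hat G_s(\gamma+2\iota_j)+\gamma_j\hat G_s(\gamma).
$$
Combining these facts with (B.2) and (b) yields
$$
M(\alpha,a)\le C_\alpha\Big\{\zeta\sum t^{2a'}M(\alpha+\gamma-2l\iota_j,\ a+a')+\zeta\Gamma+n^{-2}\Big\}. \tag{B.5}
$$
The sum runs over $l\in\{0,1\}$ and local pairs $(\gamma,a')$ with $|\gamma|\le D+1$, omitting multi-indices with a negative entry. The first term of (B.4) is included through $(\gamma,a')=(0,0)$ and $l=1$, since $d^{-1}\le\zeta$.

*Step 3: counting the links.* Let $N(\alpha,a)$ be the number of indices that are not closed. A substitution in (B.5) lowers $N$ by at most one. Indeed, suppose $j'\ne j$ is closed afterwards. Then $\alpha_{j'}=\gamma_{j'}=0$. By locality, $\gamma_{j'+1}+\dots+\gamma_k+a'$ is even, and subtracting $2l\iota_j$ changes no parity. Thus $j'$ was already closed for $(\alpha,a)$.

We claim that, for every integer $T\ge0$ and every $(\alpha,a)$,
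$$
M(\alpha,a)\le C_{\alpha,T}\big\{t^{2(1-a)}\zeta^{N(\alpha,a)}+\zeta\Gamma+n^{-2}+\zeta^T\big\}. \tag{B.6}
$$
For $T=0$ this follows from $M\le4$. For $\alpha=0$ it holds for all $T$, because $M(0,0)=0$ and $N(0,1)=0$. Otherwise, apply (B.5) and then the claim for $T-1$. The factor $\zeta$ compensates for the possible decrease of $N$, and any change of $a$ carries a factor $t^2$. This proves (B.6).

Every local pair has $N=k$. Substituting (B.6) with $T=D$ into (B.3) gives
$$
\Gamma\lesssim t^2\zeta^k+\zeta\Gamma+n^{-2}.
$$
Since $\Gamma$ is finite and $\zeta\to0$, the middle term can be absorbed. ∎

## Appendix C. Proofs of the lower bounds

**Lemma 3.** *There is a symmetric tridiagonal matrix $J$, indexed by $0,\dots,k$ and with eigenvalues in $[\underline\lambda,\bar\lambda]$, and a unit vector $v$ such that $v_0=\eta_k$ and $(Jv)_j=0$ for all $j<k$.*

*Proof.* There are points $\underline\lambda=s_0<\dots<s_k=\bar\lambda$ with $P_k(s_i)=(-1)^i\eta_k$. Lagrange interpolation gives $Q(0)=\sum_ic_iQ(s_i)$ for polynomials of degree at most $k$, where $c_i=\prod_{j\ne i}s_j/(s_j-s_i)$ has sign $(-1)^i$. Taking $Q=P_k$ shows that $\eta_k\sum_i|c_i|=1$.

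Let $\Lambda=\operatorname{diag}(s_i)$, $\varphi_i=(\eta_k|c_i|)^{1/2}$ and $\varphi_i'=(-1)^i\varphi_i$. Both vectors have unit length. Taking $Q$ to be a monomial gives $\varphi^\top\varphi'=\eta_k$ and $\varphi^\top\Lambda^j\varphi'=0$ for $1\le j\le k$.

Orthonormalize $\varphi,\Lambda\varphi,\dots,\Lambda^k\varphi$, which are independent by the Vandermonde determinant. In this basis $\Lambda$ is tridiagonal, and $\Lambda\varphi'$ is orthogonal to the first $k$ basis vectors. Let $J$ and $v$ represent $\Lambda$ and $\varphi'$. ∎

**The heteroscedasticity.** Fix an integer $D\ge8/c$. Put $\tilde J=J/J_{00}$ and $m_0=\tilde J_{01}$. The Schur complement
$$
V=(\tilde J_{ij})_{1\le i,j\le k}-m_0^2\iota_1\iota_1^\top
$$
is tridiagonal and positive definite. For $X_0=\pm1$, let $F_*(X_0,z)$ be the density of $N(X_0m_0\iota_1,V)$ with respect to $N(0,I_k)$.

We need a smooth function $F(X_0,\cdot)$, constant outside a ball and bounded away from zero, such that
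$$
E\{F(X_0,z)Q(z)\mid X_0\}=E\{F_*(X_0,z)Q(z)\mid X_0\} \tag{C.1}
$$
for standard normal $z$ and all polynomials $Q$ of degree at most $D+2$.

Let $\chi:\mathbb R^k\to[0,1]$ be smooth, equal to one for $\|z\|\le1$ and zero for $\|z\|\ge2$. The bilinear form $E(\chi QQ')$ is positive definite on these polynomials. Any small discrepancy in (C.1) can therefore be removed by adding a uniformly small function $\chi Q'$. Apply this correction to $F_*\chi(z/A)+1/A$. The discrepancy tends to zero as $A\to\infty$, and $F_*$ is bounded below on the support of $\chi$. A large fixed $A$ thus gives the required $F$.

**The instances.** Put $d=\lfloor(p-1)/k\rfloor$. Let $x$ consist of a random sign $X_0$, Gaussian blocks $X_1,\dots,X_k\in\mathbb R^d$ and any remaining Gaussian coordinates, all independent. For unit vectors $u_j$, a sign $s$ and $t\asymp\sqrt{\ell_n}$, define $z_j=u_j^\top X_j$ and
$$
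\beta^\top x=st\Big(v_0X_0+\sum_{j=1}^kv_jz_j\Big),\qquad f_0=J_{00}F(X_0,z),\qquad \mu=\chi(\sqrt t\,z)\,\beta^\top x.
$$
Let $h=\min(\tau,1-\tau)/(4\sup f_0)$. Since $\mu=O(\sqrt t)$ uniformly, $|\mu|\le h/2$ for large $n$.

Given $x$, let $y^\circ$ fall in the cells $[-2h,-h)$, $[-h,h]$ and $(h,2h]$ with probabilities
$$
\tau-f_0(h+\mu),\qquad 2hf_0,\qquad 1-\tau-f_0(h-\mu), \tag{C.2}
$$
and be uniform within its cell. Its $\tau$-quantile is $\mu$. Hence $y=y^\circ+\beta^\top x-\mu$ satisfies (2.1) exactly, with $f(0\mid x)=f_0$.

The error density is bounded above and below on an interval, and is constant on $[-h/2,h/2]$. The eighth moments in (A1) are at most 105. For large $B$, therefore, (A1)–(A2) hold and the instance with complete response is simple. By (C.1), $H=J\oplus J_{00}I$ in an orthonormal basis beginning with the first coordinate vector $\mathbf e$ and the directions $u_1,\dots,u_k$. This verifies (A3). Moreover,
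$$
\|\beta\|=t,\qquad \mathbf e^\top\beta=st\eta_k,\qquad \mathbf e^\top H\beta=0. \tag{C.3}
$$

**The sign cannot be learned.** Suppose $p\ge n^{1+c}$ and $n\ell_n(n/p)^k\to0$, and draw the $u_j$ uniformly. Let $\omega$ record $X_0$ and the cell of $y^\circ$. The position within the cell and the remaining covariates carry no information on $(s,u)$. Half of each probability in (C.2) defines $G_s$, and condition (a) of Lemma 2 holds.

We check (b). The generating function of the Hermite coefficients of $F_*$ is
$$
\Psi(\xi)=\exp\{X_0m_0\xi_1+\xi^\top(V-I)\xi/2\}.
$$
Write $\bar v=(v_1,\dots,v_k)^\top$. Lemma 3 gives $v_0+m_0v_1=0$ and $V\bar v=(\tilde Jv)_k\iota_k$. Thus $v_0X_0+\bar v^\top z=\bar v^\top(z-X_0m_0\iota_1)$, and the generating function for $F_*\cdot(v_0X_0+\bar v^\top z)$ is $(\tilde Jv)_k\,\xi_k\Psi(\xi)$.

Set $\xi_j=0$ and reverse the signs of $\xi_{j+1},\dots,\xi_k$. Because $V$ is tridiagonal, $\Psi$ is unchanged. The function $\xi_k\Psi$ changes sign, or vanishes if $j=k$. Hence all nonlocal coefficients of these two functions vanish, with $a=0$ and $a=1$ respectively.

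By (C.1), the same is true with $F$ in place of $F_*$ up to degree $D+1$. Since $t=O(n^{-c/2})$, the cutoff $\chi(\sqrt t\,z)$ changes these coefficients by less than any power of $1/n$. The constants in (C.2) affect only the local pair $(0,0)$. This proves (b).

Lemma 2 with $c_1=c/2$ now shows that the Kullback–Leibler divergence tends to zero. Also $y_i=y_i^\circ$ for all $i$ with probability $1-o(1)$. By Pinsker's inequality, the mixture laws $\mathbb Q_\pm$ of the complete sample satisfy
$$
\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\to0. \tag{C.4}
$$

**Lower bounds in Theorem 3.** Take the candidates $\pm t\mathbf e$, repeated if $S>2$. By (C.3), an average $m\mathbf e$ has loss
$$
(m-st\eta_k)^2+t^2(1-\eta_k^2).
$$
Choose $t$ so that $L^*=t^2(1-\eta_k^2)=\ell_n$. By (C.4), for every rule there is a pair $(s,u)$ under which $s\hat m\le0$ has probability at least $1/2-o(1)$. On this event the loss is at least $t^2=\coth^2(k\theta)L^*$.

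For selection, the two candidates have losses $2t^2(1\mp\eta_k)$. Choose $t$ so that the smaller one equals $\ell_n$. The same event gives the ratio $(1+\eta_k)/(1-\eta_k)=\coth^2(k\theta/2)$. ∎

**Lower bound in Theorem 2.** If (4.1) fails, then after decreasing $c$ we have $p\ge n^{1+c}$ along a subsequence. Fix $k>1/c$, so that $n\ell_n(n/p)^k\to0$ along it.

Apply Lemma 3 to a short subinterval around the midpoint of $[\underline\lambda,\bar\lambda]$, and let $\eta>0$ be the resulting value of $v_0$. As the subinterval shrinks, $\tilde J\to I$, and the moments of $F_*$ tend to those of the constant function one. We may therefore obtain (C.1) by correcting that constant, which makes $F$ uniformly close to one.

For a short enough fixed subinterval, $\underline\lambda\le f_0\le\bar\lambda$. The required size of $B$ then depends only on $\tau,\underline\lambda,\bar\lambda$. The preceding argument excludes every factor below $1/(1-\eta^2)$, which exceeds one. ∎

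**Proofs of Remark 1 and Corollary 1.** By (2.2) and (C.3),
$$
\mathbf e^\top g(m\mathbf e)=-J_{00}m+O(t^2)\qquad(|m|\le t). \tag{C.5}
$$
Among averages of $\pm t\mathbf e$, the quantile risk is thus minimized at $m=O(t^2)$, where the loss ratio tends to $1/(1-\eta_k^2)$. The construction with $k=1$ and $p=2$ proves Remark 1.

For Corollary 1, use the instances from the proof of Theorem 2 with $t=n^{-1/4}$, and replace $y$ by $y+tX_0$. This preserves (A1)–(A3) and (C.4). The sample score for the regression on $X_0$ is monotone and has standard deviation at most $n^{-1/2}=o(t)$. By (C.5), the fitted coefficient is $t\{1+o_p(1)\}$.

If the null model receives weight $w_0$, then uniformly in $w_0\in[0,1]$,
$$
L/t^2=(w_0+s\eta)^2+1-\eta^2+o_p(1).
$$
The loss ratio is at least $1+\eta^2/4-o_p(1)$ when $s=1$ and $w_0\ge\eta/2$, and also when $s=-1$ and $w_0<\eta/2$. By (C.4), one of these two errors has probability at least $1/2-o(1)$ for some $u$. The corollary follows with $C=1+\eta^2/5$. ∎
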